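# Efficient Inference for Causal Explainability with Dependent Factors under Rank Preservation, and the Minimax Cost of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

When factors cause one another, causal explainability is identified under rank preservation, but only through a composition of conditional quantile functions. We develop its estimation and inference on any known directed acyclic graph with independent roots, continuous non-root variables and a bounded outcome. If a fitted generative model is Lipschitz in its noise, one-step correction leaves a bias of at most a constant times the model's Kullback–Leibler error. The constant depends only on the outcome bound and the Euclidean norm of the Lipschitz constants. When the true model is also Lipschitz, an error of $o_P(n^{-1/2})$ gives efficient inference.

Below Lipschitz smoothness, the depth of the graph changes the rate. For a Markov chain with $L$ mediators, transition densities bounded above and below, and Hölder smoothness $s\le1$ in the parent, the minimax rate for the explainability of the root is $n^{-\min\{1/2,\,2s^{L+1}/(2s+1)\}}$ up to logarithms. The smoothness needed for root-$n$ estimation is $(1+\sqrt5)/4$ with one mediator and increases to one with depth.

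## 1 INTRODUCTION

*"A very small cause which escapes our notice determines a considerable effect." — Henri Poincaré.* The causes of an outcome often act through one another. Family background shapes education, which shapes income, and an early medical decision changes every later state of a patient. A measure of explainability should follow these pathways.

Gao and Zhao (2024) define such a measure on a directed acyclic graph (DAG) by resampling the noise of selected variables. They identify it under comonotonicity, also called rank preservation, and estimate it by simulating a fitted model. Xiong and Gao (2026) give a further application. Zhang and Gao (2025) develop efficient inference when the factors are independent and the outcome noise is additive. They leave open both inference under comonotonicity and the use of Markov structure in sequential problems.

The obstacle is that a counterfactual passes through a succession of unknown quantile functions. An error at one node changes the argument of every later function, so a direct expansion involves derivatives of the estimation errors. We avoid this by replacing true ranks with estimated ranks one at a time, in causal order. The resulting line integral has exactly the same mean as an observable statistic.

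**Contributions.** We assume throughout a known DAG, rank preservation, continuous non-root variables and a bounded outcome.

- We bound the bias of a one-step estimator by the Kullback–Leibler error of a Lipschitz fitted model (Theorem 2). The bound needs no overlap condition and no smoothness of the true law. For contracting controlled Markov chains, its constant is free of the horizon.
- At Lipschitz laws, we derive the efficient influence function for an arbitrary DAG and attain the efficiency bound when the fitted model has error $o_P(n^{-1/2})$ (Theorem 3). No derivative has to be estimated consistently.
- Over Hölder classes with densities bounded above and below, we prove minimax upper and lower bounds (Theorem 4). They determine the exponent for Markov chains at every smoothness level. Below Lipschitz smoothness this exponent decays geometrically with depth, although the rate for learning each mechanism does not change.

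**Organization.** Section 2 defines the estimand and reviews earlier work. Sections 3 and 4 treat estimation and inference. Section 5 gives the minimax rates, and Section 6 states what remains open. Proofs are in the appendix.

**Notation.** We write $u_{<k}=(u_1,\dots,u_{k-1})$, and similarly $u_{\le k}$ and $u_{>k}$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the $L_2$ norm under the true law unless stated otherwise. Kullback–Leibler divergence and total variation distance are $\mathrm{KL}$ and $\mathrm{TV}$, so Pinsker's inequality reads $\mathrm{TV}^2\le \mathrm{KL}/2$. Constants $c,C$ do not depend on the sample size $n$.

## 2 PROBLEM FORMULATION

### 2.1 Causal ANOVA on a graph

Let $\mathcal G$ be a known DAG. Its roots $W=(W_1,\dots,W_r)$ take values in standard Borel spaces, so they may be categorical. The other nodes $V_1,\dots,V_m$ are real-valued and listed in causal order. The outcome is $Y=V_m$, and every other node is an ancestor of $Y$. Let $X_k$ collect the parents of $V_k$. We observe $n$ independent copies of $O=(W,V)$.

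The model $\mathcal P_{\mathcal G}$ consists of the laws with three properties:

- The roots are independent, with joint law $\nu=\bigotimes_j\nu_j$.
- Given $(W,V_{<k})$, the variable $V_k$ has a continuous distribution function $F_k(\cdot\mid X_k)$.
- The outcome is bounded.

Fix a reference law $\lambda$, either uniform on $I=[0,1]$ or standard normal on $I=\mathbb R$. Let $G$ be its distribution function.

**Assumption 1 (Rank preservation).** The potential outcomes are $V_k(x)=F_k^{-1}(G(U_k)\mid x)$, where $U_1,\dots,U_m$ are independent with law $\lambda$ and independent of $W$.

This includes additive and location-scale models with continuous errors. We call $U_k=G^{-1}(F_k(V_k\mid X_k))$ the *rank* of $V_k$. Recursive substitution gives $Y=g(W,U)$, where $g$ is determined by the observed law.

Each node has one independent source: its value if it is a root, and its rank otherwise. For a set $S$ of nodes, let $Y^S$ be the outcome after the sources in $S$ are replaced by independent copies. Let $E_S$ be the operator that integrates out those sources, and put

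$$\theta_S=\mathbb E[YY^S]=\mathbb E[g\,E_Sg].$$

**Definition 1 (Total explainability; Gao and Zhao, 2024).**

$$\xi_S=\frac{\mathbb E(Y-Y^S)^2}{2\operatorname{Var}(Y)}=\frac{\theta_\emptyset-\theta_S}{\theta_\emptyset-\theta_{\rm all}}. \tag{1}$$

Interaction explainabilities are linear combinations of totals by inclusion–exclusion. It therefore suffices to estimate the $\theta_S$.

**Definition 2 (Regularity).** A measurable function $f$ is $(B,\Lambda)$-regular if, for all $w,u,u'$,

$$|f(w,u)|\le B,\qquad |f(w,u)-f(w,u')|\le\sum_{k=1}^m\Lambda_k|u_k-u_k'|.$$

A law in $\mathcal P_{\mathcal G}$ is $(B,\Lambda)$-regular if its function $g$ is. No smoothness in $w$ is required.

### 2.2 One-step correction and earlier work

One-step correction and cross-fitting are classical (Schick, 1986; Bickel et al., 1993). The task here is to find the correction and control its remainder.

The closest result is that of Zhang and Gao (2025), whose graph has $m=1$. Athey and Imbens (2006) treat compositions of univariate distribution and quantile functions, and Escanciano and Gazzei (2026) debias functionals of a conditional outcome law. Sensitivity indices based on conditional ranks appear in Mara et al. (2015). Triangular maps are used for counterfactuals by Javaloy et al. (2023), and their estimation is studied by Irons et al. (2022). We know of no earlier efficiency or minimax theory for (1) on a general DAG.

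Our replacement argument is in the spirit of Lindeberg's method. We also use the transport inequality of Talagrand (1996), whose proof itself uses triangular couplings, and an integral estimate of Young (1936). The lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011). Products of Hölder exponents are familiar from the estimation of composite regression functions (Schmidt-Hieber, 2020). Here they govern a scalar functional even though every intermediate layer is observed.

## 3 ESTIMATION

### 3.1 Baseline estimator

Let $f$ be $(B,\Lambda)$-regular, let $b$ be bounded, and let $Z\sim\lambda^{\otimes m}$. Write $\partial_k f$ for the derivative in $u_k$, which exists almost everywhere on each coordinate line. Define

$$\psi_k[f,b](w,u_{\le k})=\mathbb E_Z\int_{Z_k}^{u_k}(b\,\partial_kf)(w,u_{<k},t,Z_{>k})\,dt. \tag{2}$$

This is linear in $b$. As a function of $u_k$, it has mean zero under $\lambda$ and Lipschitz constant at most $\Lambda_k\sup|b|$.

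Think of $f$ as a fitted approximation to $g$. The next result corrects it using any estimated ranks that respect the causal order.

**Theorem 1 (Second-order bias).** Let $P\in\mathcal P_{\mathcal G}$, let $f$ be $(B,\Lambda)$-regular, and set $b=E_Sf$. For each $k$, let $\widehat U_k$ be a square-integrable, $I$-valued function of $(W,V_{\le k})$. Put

$$e=Y-f(W,\widehat U),\qquad D=\sum_k\Lambda_k|\widehat U_k-U_k|.$$

Then

$$\Big|\theta_S-\mathbb E[(fb)(W,U)]-2\,\mathbb E\Big[b(W,\widehat U)e+\sum_k\psi_k[f,b](W,\widehat U_{\le k})\Big]\Big|\le2\,\mathbb E(D+|e|)^2. \tag{3}$$

The root law enters $b$, but a second observation can stand in for it. Define

$$b^{w'}(w,u)=\mathbb E_Z f(w'_S,w_{-S},Z_S,u_{-S}),$$

where the subscripts select the sources inside and outside $S$, and let

$$\Psi(O,w')=\mathbb E_Z[(fb^{w'})(W,Z)]+2b^{w'}(W,\widehat U)e+2\sum_k\psi_k[f,b^{w'}](W,\widehat U_{\le k}). \tag{4}$$

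The *baseline estimator* fits $f$ and the rank functions on half of the sample. It then averages $\Psi$ over ordered pairs of distinct observations in the other half, taking $w'$ from the second member of the pair. Its conditional bias is bounded by the right side of (3).

### 3.2 Estimator leveraging the graph

For a regular law $P$, set $b=E_Sg$ and

$$\chi_k(x,u)=\mathbb E_P\big[\psi_k[g,b](W,U_{<k},u)\mid X_k=x\big].$$

Define

$$\varphi_S(O;P)=\sum_{j=1}^r\big(1+\mathbf 1\{W_j\in S\}\big)\big(\mathbb E_P[gb\mid W_j]-\theta_S\big)+2\sum_{k=1}^m\chi_k(X_k,U_k). \tag{5}$$

Every object in (5), including the ranks, is computed from the law in the second argument.

**Theorem 2 (Bias is bounded by log-loss).** Let $P,\widehat P\in\mathcal P_{\mathcal G}$, and suppose that $\widehat P$ is $(B,\Lambda)$-regular. For every DAG $\mathcal G$ and every $S$,

$$\big|\theta_S(\widehat P)+\mathbb E_P\varphi_S(O;\widehat P)-\theta_S(P)\big|\le12\,(B+|\Lambda|)^2\,\mathrm{KL}(P\,\|\,\widehat P). \tag{6}$$

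At any $(B,\Lambda)$-regular law, (5) is the efficient influence function of $\theta_S$ in $\mathcal P_{\mathcal G}$, and its variance is at most $4B^2(B^2+|\Lambda|^2)$.

The divergence in (6) is the excess log-loss of the fitted model, which is the quantity targeted by maximum likelihood.

**Remark 1.** Take $m=1$ and $S=S_0\cup\{Y\}$, with $S_0$ a set of roots. Then $b=\mathbb E[Y\mid W_{-S_0}]$, $\theta_S=\mathbb E b^2$ and $\chi_1=b\,(Y-\mathbb E[Y\mid W])$. Formula (5) reduces to the numerator influence function of Zhang and Gao (2025).

### 3.3 Dependence on the horizon

Consider a controlled chain $V_k=q_k(V_{k-1},W_k,U_k)$ with independently randomized actions $W_k$ and $|Y|\le B$. Suppose each $q_k$ is $\gamma$-Lipschitz in the state, with $\gamma<1$, and $C$-Lipschitz in the noise. We may take $\Lambda_k=C\gamma^{m-k}$, so that $|\Lambda|^2\le C^2/(1-\gamma^2)$. Both the constant in (6) and the variance bound are then free of the horizon. The divergence itself may still grow with it.

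Without stability, the factor $|\Lambda|^2$ is unavoidable. Take a fair coin $W\in\{0,1\}$, Gaussian ranks, and the laws $P_t$ given by

$$V_1=tW+U_1,\qquad V_{k+1}=2V_k+U_{k+1}\ \ (k<L),\qquad Y=\cos V_L+G(U_{L+1}).$$

Here $B=2$ and $|\Lambda|^2\asymp4^L$. At $t=0$, both $\theta_\emptyset-\theta_{\{W\}}$ and its influence function vanish. At $t=\pi2^{1-L}$, switching $W$ reverses the sign of $\cos V_L$, so

$$\theta_\emptyset-\theta_{\{W\}}=\mathbb E\cos^2V_L\ge\tfrac12,\qquad \mathrm{KL}(P_t\|P_0)=\pi^24^{-L}.$$

Thus (6) is attained up to a constant. Moreover, $o(4^L)$ observations cannot distinguish zero explainability from explainability at least $6/13$, although only one parameter is unknown.

## 4 INFERENCE

### 4.1 Asymptotic distribution

Split the sample into a fixed number of folds, at least two, with sizes proportional to $n$. Let $\widehat P_i\in\mathcal P_{\mathcal G}$ be the model fitted without the fold containing observation $i$. Set

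$$\widehat\theta_S=\frac1n\sum_{i=1}^n\big\{\theta_S(\widehat P_i)+\varphi_S(O_i;\widehat P_i)\big\},$$

and obtain $\widehat\xi_S$ by substitution in (1).

**Theorem 3 (Efficient inference).** Fix $\mathcal G$, $B$, $\Lambda$ and $P\in\mathcal P_{\mathcal G}$. Suppose that $P$ and the fitted models are $(B,\Lambda)$-regular, and that $\mathrm{KL}(P\|\widehat P_i)=o_P(n^{-1/2})$ for each fold. Then, jointly over $S$,

$$\sqrt n(\widehat\xi_S-\xi_S)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_S^\xi(O_i)+o_P(1),\qquad \varphi^\xi_S=\frac{\varphi_\emptyset-\varphi_S-\xi_S(\varphi_\emptyset-\varphi_{\rm all})}{\operatorname{Var}(Y)}.$$

Hence the estimators of all total and interaction explainabilities are asymptotically normal and efficient. The empirical variance $\widehat\sigma^2$ of the fitted influence values is consistent. If $\operatorname{Var}(\varphi_S^\xi)>0$, the interval $\widehat\xi_S\pm z_{1-\alpha/2}\widehat\sigma/\sqrt n$ has limiting coverage $1-\alpha$.

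For an example, let all variables lie in $[0,1]$, with finitely supported roots and at most $d$ parents per node. Suppose the conditional densities are bounded away from zero and lie in a Hölder ball of joint smoothness $s>(d+1)/2$. All such laws are regular. Standard estimators over a net of this class have divergence $O_P(n^{-2s/(2s+d+1)})$ (cf. Yang and Barron, 1999), which is fast enough.

### 4.2 Degenerate null

When $\xi_S=0$, the influence function vanishes and the Wald interval does not apply. If $S$ consists of roots, this null makes $Y$ a function of the sources outside $S$. Then $W_S$ is independent of $(Y,W_{-S})$. The permutation test of Zhang and Gao (2025), applied to $(W,Y)$ alone, therefore remains valid in finite samples.

## 5 MINIMAX RATES

We now show that Lipschitz smoothness is a real boundary. Let all variables lie in $[0,1]$ and take $\lambda$ uniform. For $s>0$ and $M\ge2$, let $\mathcal P_{\mathcal G}(s,M)$ contain the laws for which:

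- every conditional density of every $V_k$ lies between $1/M$ and $M$ on $[0,1]$;
- for every $t$, the map $x\mapsto F_k(t\mid x)$ has Hölder norm of order $s$ at most $M$.

The Hölder norm bounds the derivatives through order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constant of the highest ones. In particular, $s=1$ means Lipschitz. The root laws are unrestricted. Define

$$\mathcal R_n=\inf_{\widehat\xi}\ \sup_{P\in\mathcal P_{\mathcal G}(s,M)}\mathbb E_P|\widehat\xi-\xi_S|.$$

Let $d_k$ be the number of parents of $V_k$, and let $\ell_k$ be the length of the longest directed path from $V_k$ to $Y$. Write $\rho_k=n^{-s/(2s+d_k)}$ for the usual rate of estimating $F_k$, and put $\bar s=\min(s,1)$.

**Theorem 4 (The cost of depth).** Fix $\mathcal G$, $s$ and $M$, on which the constants below may depend.

(a) For every $S$, a baseline estimator achieves

$$\mathcal R_n\le C\Big(n^{-1/2}+\max_k\rho_k^{\,2\bar s^{\,\ell_k}}\Big).$$

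(b) Suppose that $V_k$ has a parent in $S$, and that some directed path of length $\ell\ge1$ from $V_k$ to $Y$ contains no node of $S$. Then, for large $n$,

$$\mathcal R_n\ge c\Big(n^{-1/2}+(\rho_k/\log n)^{2s\bar s^{\,\ell-1}}\Big).$$

Comparing the two bounds at $k=1$ gives the following.

**Corollary 1.** Consider the graph $(W_1,\dots,W_d)\to V_1\to\cdots\to V_L\to Y$, with $L\ge1$ and $S$ a nonempty set of roots. For $s\le1$, up to logarithmic factors,

$$\mathcal R_n\asymp n^{-\min\{1/2,\ 2s^{L+1}/(2s+d)\}}.$$

For $s\ge\max(1,d/2)$, we have $\mathcal R_n\asymp n^{-1/2}$. The rate $n^{-1/2}$ is:

1. attainable for $d=1$ exactly when $s\ge s_L$, the root in $(0,1)$ of $4s^{L+1}=2s+1$;
2. attainable for $d=2$ exactly when $s\ge1$;
3. unattainable for any $d$ when $s<(1+\sqrt{1+4d})/4$.

Here $s_1=(1+\sqrt5)/4\approx0.809$, $s_2\approx0.885$, and $s_L\uparrow1$. No smoothness below one gives root-$n$ estimation on all chains.

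Smooth integral functionals have the classical threshold $d/4$ (Birgé and Massart, 1995; Robins et al., 2008). Item 3 shows that causal explainability needs strictly more whenever $d\le5$. For $s\le1$, the corollary also shows that no higher-order correction can improve the exponent of the baseline estimator on these graphs.

## 6 DISCUSSION

Under rank preservation, a Lipschitz generative model with small log-loss supports efficient inference for causal explainability. Rough mechanisms behave differently: each one can magnify an upstream error, and the minimax exponent records every layer.

Several questions remain. For $d\ge3$ and $1<s<d/2$, our bounds for the graph in Corollary 1 do not match. We have not determined the logarithmic factors at the slower rates, and the estimator in Theorem 4 uses knowledge of $s$ and $M$. Discrete non-root variables, including binary outcomes, are not covered. Neither is the identified set that arises without rank preservation. Finally, we treat integrals under the fitted model as exact and have not studied numerical performance.

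## Appendix: Omitted proofs

### A.1 Proof of Theorem 1

Since $E_S$ is an orthogonal projection,

$$\theta_S=\mathbb E[fb]+2\,\mathbb E[b(g-f)]+\|E_S(g-f)\|^2, \tag{7}$$

with all functions evaluated at $(W,U)$. Also,

$$(g-f)(W,U)=e+\{f(W,\widehat U)-f(W,U)\}. \tag{8}$$

The last term of (7) is therefore at most $\mathbb E(D+|e|)^2$.

Join $U$ to $\widehat U$ by changing coordinates $1,\dots,m$ in that order. The integral of $b\,df$ along the $k$th segment is

$$J_k=\int_{U_k}^{\widehat U_k}(b\,\partial_kf)(W,\widehat U_{<k},t,U_{>k})\,dt.$$

The vector $\widehat U_{\le k}$ is a function of $(W,U_{\le k})$, which is independent of $U_{>k}$. Writing $\psi_k=\psi_k[f,b]$, we get

$$\mathbb E[J_k\mid W,U_{\le k}]=\psi_k(W,\widehat U_{<k},\widehat U_k)-\psi_k(W,\widehat U_{<k},U_k).$$

The last term has mean zero, because $U_k\sim\lambda$ is independent of $(W,\widehat U_{<k})$. This gives the exact identity

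$$\mathbb EJ_k=\mathbb E\psi_k(W,\widehat U_{\le k}). \tag{9}$$

Measure length along the path with weight $\Lambda_k$ in direction $k$, so that the total length is $D$. Both $f$ and $b$ are $1$-Lipschitz in this length. Hence

$$\Big|b(W,U)\{f(W,\widehat U)-f(W,U)\}-\sum_kJ_k\Big|\le\int_0^Dx\,dx=\frac{D^2}2.$$

Moreover, $|b(W,U)e-b(W,\widehat U)e|\le D|e|$. Substituting (8) and (9) in (7) leaves an error of at most

$$\mathbb E\{D^2+2D|e|+(D+|e|)^2\}\le2\,\mathbb E(D+|e|)^2.\qquad\square$$

### A.2 Proof of Theorem 2

Write $\kappa=\mathrm{KL}(P\|\widehat P)$, which we may assume finite. Hats denote objects computed from $\widehat P$. In particular, $\widehat U_k=G^{-1}(\widehat F_k(V_k\mid X_k))$. Put $\Delta_k=\widehat U_k-U_k$. The identity $Y=\widehat g(W,\widehat U)$ holds almost surely under $\widehat P$, and hence under $P$.

**Lemma 1.** $\sum_k\|\Delta_k\|^2\le2\kappa$.

*Proof.* Let $\kappa_k(x)$ be the divergence from the true to the fitted law of $V_k$ given $X_k=x$. The chain rule gives $\sum_k\mathbb E\kappa_k(X_k)\le\kappa$.

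For uniform $\lambda$, $|\Delta_k|$ is at most the total variation distance between these conditional laws, and Pinsker's inequality applies.

For Gaussian $\lambda$, we use Talagrand's inequality: $\mathsf W_2^2(\mu,\lambda)\le2\,\mathrm{KL}(\mu\|\lambda)$ for every law $\mu$, where $\mathsf W_2$ is the quadratic Wasserstein distance. Let $\mu$ be the law of $\widehat U_k$ given $X_k=x$. Conditionally, $\widehat U_k$ is a nondecreasing function of $U_k$, so this coupling is optimal. Data processing gives $\mathrm{KL}(\mu\|\lambda)\le\kappa_k(x)$. Thus $\mathbb E[\Delta_k^2\mid X_k=x]\le2\kappa_k(x)$. $\square$

**Lemma 2.** Let $\mu_i\ll\widehat\mu_i$ be probability laws with likelihood ratios $L_i$, for $i\le N$. Under $\bigotimes_i\widehat\mu_i$,

$$\mathbb E\Big|\prod_iL_i-1-\sum_i(L_i-1)\Big|\le6\sum_i\mathrm{KL}(\mu_i\|\widehat\mu_i).$$

*Proof.* Put $t_i=\sqrt{L_i}-1$, $H_i^2=\mathbb Et_i^2$ and $H^2=\sum_iH_i^2$. Then $\mathbb Et_i=-H_i^2/2$ and $H_i^2\le\mathrm{KL}(\mu_i\|\widehat\mu_i)$. The products $\Pi_i=\prod_{j\le i}(1+t_j)$ satisfy

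$$\mathbb E(\Pi_i-1)^2=2-2\prod_{j\le i}(1-H_j^2/2)\le\min(2,H^2).$$

Let $R=\Pi_N-1-\sum_it_i=\sum_it_i(\Pi_{i-1}-1)$. Split each $t_i$ in the last sum into its centered part and its mean. The centered parts give a martingale of $L_2$ norm at most $H^2$. The means contribute norm at most $H^2/\sqrt2$. Thus $\mathbb E|R|\le2H^2$. The expression inside the absolute value in the lemma equals $2R+(\Pi_N-1)^2-\sum_it_i^2$, whose $L_1$ norm is at most $6H^2$. $\square$

We now prove (6) in four steps. Let $\widetilde b$ and $\widehat b$ denote $E_S\widehat g$ computed with root laws $\nu$ and $\widehat\nu$, respectively. Write $\widetilde\psi_k=\psi_k[\widehat g,\widetilde b]$, $\widehat\psi_k=\psi_k[\widehat g,\widehat b]$ and $\widetilde\theta=\mathbb E[(\widehat g\widetilde b)(W,U)]$.

*Step 1: the ranks.* Theorem 1 with $e=0$, Cauchy–Schwarz and Lemma 1 give

$$\Big|\theta_S(P)-\widetilde\theta-2\sum_k\mathbb E\widetilde\psi_k(W,\widehat U_{\le k})\Big|\le4|\Lambda|^2\kappa.$$

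*Step 2: replacing $\widetilde\psi_k$ by $\widehat\psi_k$.* Suppose that $\eta(u)$ is a random function determined by $(W,V_{<k})$, with $\lambda$-mean zero and random Lipschitz constant $\Gamma$. Then $\mathbb E\eta(U_k)=0$, so

$$|\mathbb E\eta(\widehat U_k)|\le\|\Gamma\|\,\|\Delta_k\|. \tag{10}$$

We have $\sup|\widetilde b-\widehat b|\le2B\,\mathrm{TV}(\nu,\widehat\nu)\le B\sqrt{2\kappa}$. Apply (10) to $\widetilde\psi_k-\widehat\psi_k$. The replacement costs at most

$$2\sum_kB\Lambda_k\sqrt{2\kappa}\,\|\Delta_k\|\le4B|\Lambda|\kappa.$$

*Step 3: conditioning on the parents.* Define

$$\chi_k^*(x,u)=\mathbb E_P[\widehat\psi_k(W,\widehat U_{<k},u)\mid X_k=x].$$

The variable $\widehat U_k$ is a function of $(X_k,U_k)$, and $U_k$ is independent of $(W,V_{<k})$. Therefore

$$\mathbb E\widehat\psi_k(W,\widehat U_{\le k})=\mathbb E\chi_k^*(X_k,\widehat U_k).$$

The function $\widehat\chi_k$ is the conditional mean of the same function of $(W,V_{<k})$, taken under $\widehat P$. Let $\delta_k(x)$ be the total variation distance between the two conditional laws of $(W,V_{<k})$ given $X_k=x$. The chain rule and Pinsker's inequality give $\mathbb E\delta_k(X_k)^2\le\kappa/2$.

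The difference $\chi_k^*-\widehat\chi_k$ is centered in $u$, with Lipschitz constant at most $2B\Lambda_k\delta_k(x)$. By (10), replacing every $\chi_k^*$ by $\widehat\chi_k$ costs at most another $4B|\Lambda|\kappa$.

*Step 4: the roots.* Integrate the product of the two fitted outcomes over all ranks. This gives a function of the roots and their copies in $S$ that is bounded by $B^2$. Its mean is $\widetilde\theta$ under the true root laws and $\theta_S(\widehat P)$ under the fitted ones.

Apply Lemma 2 to these coordinates, whose divergences sum to at most $2\kappa$. The linear term is the $P$-mean of the first sum in $\varphi_S(O;\widehat P)$, since a root in $S$ and its copy contribute equally by symmetry. The remainder is at most $12B^2\kappa$.

The four errors sum to at most $(4|\Lambda|^2+8B|\Lambda|+12B^2)\kappa$, which proves (6).

*Efficiency.* Let $P_0$ be regular, and consider the submodels

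$$dP_t=\prod_j\{1+t\,a_j(W_j)\}\prod_k\{1+t\,a'_k(X_k,V_k)\}\,dP_0,$$

with bounded scores satisfying $\mathbb Ea_j=0$ and $\mathbb E[a'_k\mid X_k]=0$. Their total scores $a$ are dense in the tangent space of $\mathcal P_{\mathcal G}$. Since $\mathrm{KL}(P_t\|P_0)=O(t^2)$, (6) gives

$$\theta_S(P_t)-\theta_S(P_0)=t\,\mathbb E_{P_0}[\varphi_Sa]+O(t^2).$$

Each summand in (5) belongs to the tangent space, so this gradient is efficient.

The summands are also orthogonal. The root terms have total variance at most $4\operatorname{Var}(gb)\le4B^4$. Each $\chi_k$ is centered and $B\Lambda_k$-Lipschitz in $U_k$, so its variance is at most $B^2\Lambda_k^2$. $\square$

### A.3 Proof of Theorem 3

We first show that

$$\|\varphi_S(\cdot;\widehat P)-\varphi_S(\cdot;P)\|\to0 \tag{11}$$

along every deterministic sequence of $(B,\Lambda)$-regular laws with $\kappa\to0$.

Since $g(W,U)=\widehat g(W,\widehat U)$, Lemma 1 gives $\widehat g\to g$ in $L_2(\nu\otimes\lambda^{\otimes m})$. Also $\mathrm{TV}(\nu,\widehat\nu)\to0$. Consequently $\widehat b\to b=E_Sg$ in the same norm, and the root terms in (5) converge in $L_2$.

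Given any subsequence, pass to a further one along which $\widehat g\to g$, $\widehat b\to b$ and $\widehat U\to U$ almost everywhere. By the common Lipschitz bound, for almost every $w$ the first two convergences hold at every $u$. Thus, almost surely and for every $z$,

$$\widehat g(W,\widehat U_{<k},t,z_{>k})\to g(W,U_{<k},t,z_{>k})\quad\text{for all }t,$$

and likewise for $\widehat b$. The derivatives in $t$ are uniformly bounded, so they converge weak-* on bounded intervals. The factors $\widehat b$ converge in $L_1$ on those intervals. Hence the line integrals in (2) converge. Dominated convergence, first in $Z$ and then with envelope $B\Lambda_k(1+|U_k|)$, gives

$$\widehat\psi_k(W,\widehat U_{<k},U_k)\to\psi_k[g,b](W,U_{\le k})\quad\text{in }L_2.$$

Conditioning on $(X_k,U_k)$ shows that $\chi_k^*(X_k,U_k)\to\chi_k(X_k,U_k)$ in $L_2$. Finally,

$$|\widehat\chi_k(X_k,\widehat U_k)-\chi_k^*(X_k,U_k)|\le B\Lambda_k\big\{|\Delta_k|+2\delta_k(X_k)(1+|U_k|)\big\},$$

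which tends to zero in $L_2$. This proves (11), and therefore also its version in probability for the fitted models.

On a fold with empirical measure $\mathbb P_n$, the estimation error is

$$\mathbb P_n\varphi_S+(\mathbb P_n-P)(\widehat\varphi_S-\varphi_S)+\{\theta_S(\widehat P)+P\widehat\varphi_S-\theta_S(P)\}.$$

The second term is $o_P(n^{-1/2})$ by (11) and Chebyshev's inequality, conditional on the training data. The third is $o_P(n^{-1/2})$ by (6). Averaging over folds and applying the delta method gives the stated expansion.

By (11) and the conditional Markov inequality, the fitted influence values converge to the true ones in empirical mean square. Variance consistency and coverage follow. $\square$

### A.4 Proof of Theorem 4(a)

*Estimating the ranks.* Fix $k$ and write $\rho=\rho_k$. The Hölder ball of $[0,1]$-valued functions has a sup-norm $\rho$-net $\mathcal N$ with

$$\log|\mathcal N|\le C\rho^{-d_k/s}=Cn\rho^2$$

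(van der Vaart and Wellner, 1996, Theorem 2.7.1). For each $t$, let $\widetilde F_t\in\mathcal N$ be the least-squares fit of $\mathbf 1\{V_k\le t\}$ on $X_k$ in the training half. Bernstein's inequality and a union bound give the usual finite-class bound

$$\mathbb E\|\widetilde F_t-F_k(t\mid\cdot)\|^2\le C\rho^2,$$

uniformly in $t$ and in the law of $X_k$.

Let $\|\cdot\|_n$ be the empirical norm on the training half. Bernstein's inequality over pairs in $\mathcal N$, followed by approximation, gives a random variable $R\ge0$ with $\mathbb ER\le C\rho^2$ such that

$$\|a-a'\|^2\le C\|a-a'\|_n^2+R,\qquad \|a-a'\|_n^2\le C\|a-a'\|^2+R$$

for all $a,a'$ in the ball.

The conditional distribution functions allowed in $\mathcal P_{\mathcal G}(s,M)$ form a totally bounded set in sup norm. Choose $\widehat F_k$ from a finite $\rho$-net inside this set to minimize $\int_0^1\|\widehat F_k(t\mid\cdot)-\widetilde F_t\|_n^2\,dt$. The triangle inequality and the two norm comparisons give

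$$\mathbb E\int_0^1\|\widehat F_k(t\mid\cdot)-F_k(t\mid\cdot)\|^2dt\le C\rho^2.$$

Set $\widehat U_k=\widehat F_k(V_k\mid X_k)$. The conditional density of $V_k$ is at most $M$, so on a new observation

$$\mathbb E(\widehat U_k-U_k)^2\le C\rho_k^2. \tag{12}$$

*Choosing $f$.* The fitted quantile functions are $M$-Lipschitz in the rank and uniformly $\bar s$-Hölder in the parents. Put $\alpha_k=\bar s^{\,\ell_k}$. Induction along the graph shows that their composition satisfies

$$|\widehat g(w,u)-\widehat g(w,u')|\le C_0\sum_k|u_k-u_k'|^{\alpha_k}.$$

Extend $\widehat g$ to $u\in\mathbb R^m$ by clipping each coordinate to $[0,1]$. Define

$$\Lambda_k=C_0\rho_k^{\alpha_k-1},\qquad f(w,u)=\inf_{z\in\mathbb R^m}\Big\{\widehat g(w,u+z)+\sum_k\Lambda_k|z_k|\Big\}.$$

Then $f$ is $(1,\Lambda)$-regular. As an infimum of translates, it also keeps the Hölder bounds of $\widehat g$. The inequality $x^{\alpha}\le\rho^\alpha+\rho^{\alpha-1}x$ gives

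$$0\le\widehat g-f\le C_0\sum_k\rho_k^{\alpha_k}.$$

Since $Y=\widehat g(W,\widehat U)$, the same bound holds for $|e|$. By Theorem 1 and (12), the expected absolute conditional bias is at most $C\sum_k\rho_k^{2\alpha_k}$.

*Bounding the variance.* In coordinate $k$, both $f$ and $b^{w'}$ have modulus of continuity

$$\omega_k(x)=C_0\min(x^{\alpha_k},\rho_k^{\alpha_k-1}x).$$

Following Young, approximate the line integral in (2) by left Riemann–Stieltjes sums on dyadic partitions. The first sum has absolute value at most one. The $j$th refinement changes it by at most $2^{j-1}\omega_k(2^{-j})^2$. Summing separately over $2^{-j}\ge\rho_k$ and $2^{-j}<\rho_k$ gives

$$\sup|\psi_k[f,b^{w'}]|\le\begin{cases}C,&\alpha_k>1/2,\\ C\rho_k^{2\alpha_k-1}\log n,&\alpha_k\le1/2.\end{cases}$$

The conditional standard deviation of the second-order U-statistic is at most $Cn^{-1/2}\sup|\Psi|$. Since $d_k\ge1$, we have $n^{-1/2}\log n\le C\rho_k$. The standard deviation is therefore at most $C(n^{-1/2}+\sum_k\rho_k^{2\alpha_k})$.

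This proves the rate for each $\theta_S$. Throughout the class, $\operatorname{Var}(Y)\ge1/(12M)$. Truncating the estimated denominator of (1) from below at this value transfers the rate to $\xi_S$. $\square$

### A.5 Proof of Theorem 4(b)

We hide a parity in the mechanism of $V_k$ and make the later mechanisms magnify it. Write $d=d_k$ and $X=X_k$, and denote the path by $Y_0=V_k,Y_1,\dots,Y_\ell=Y$. Let its ranks be $U^0,\dots,U^\ell$.

Make every node off the path uniform and independent of its parents. Then $X$ is uniform on $[0,1]^d$. Primes denote values after resampling $S$. At least one coordinate of $X'$ is drawn afresh, while the ranks on the path are shared.

*Step 1: the mechanisms.* Let $T(t)=\min\{1,8t,8(1-t)\}$. For $|A|\le1/16$, the distribution function $t-AT(t)$ has density in $[1/2,3/2]$. Its quantile function satisfies

$$|Q(u,A)-Q(u,A')|\le2|A-A'|,\qquad Q(u,A)=u+A\ \text{ for }u\in[\tfrac14,\tfrac34]. \tag{13}$$

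Set $Y_0=Q(U^0,A_0(X))$ and $Y_j=Q(U^j,A_j(Y_{j-1}))$, with the functions $A_j$ chosen as follows.

Let $h=1/\lceil n^{1/(2s+d)}\rceil$ and $J=\lceil\log n\rceil$. Divide $[0,1]^d$ into cubes of side $h$ with lower corners $x_i$. Fix $\eta\in(0,1/8]$, to be chosen in Step 4. Take a smooth $[0,1]$-valued function $\zeta$, compactly supported in $(0,1)^d$, that equals one on a set of volume at least $1-\eta$. Call the image of this set in each cube its *plateau*. For $\tau_i\in\{0,\dots,J\}$, put

$$\sigma=c_\eta h^s/J,\qquad A_0(x)=\sigma\sum_i\tau_i\,\zeta\big((x-x_i)/h\big).$$

Take a smooth $[0,1]$-valued function $\beta$ supported in $[0.3,0.7]$ and equal to one on $[0.4,0.6]$. Define $\sigma_1=\sigma^s$, $\sigma_{j+1}=\sigma_j^{\bar s}$, and

$$A_1(y)=c_0\sigma_1\beta(y)\cos(\pi y/\sigma),\qquad A_{j+1}(y)=\begin{cases}c_0\sigma_{j+1}\sin(y/\sigma_j),&s\le1,\\ c_0y,&s>1,\end{cases}\quad(j\ge1).$$

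Choose $c_\eta,c_0\le1/16$ small enough that every $A_j$ has Hölder norm at most $1/16$. The constant $c_0$ does not depend on $\eta$. All the resulting laws belong to $\mathcal P_{\mathcal G}(s,M)$.

Under prior 1, the $\tau_i$ are independent $\mathrm{Binomial}(J,1/2)$ variables. Under prior 0, they are independent with that law conditioned to be even. The moments of order below $J$ agree, because $\sum_j(-1)^j\binom Jj j^p=0$ for $p<J$.

*Step 2: the mixtures are indistinguishable.* Only the conditional law of $Y_0$ given $X$ depends on $\tau$, so the pairs $(X,Y_0)$ are sufficient. Condition on the observed values of $X$. Both mixtures then factor over cubes. In a cube with $N$ observations, the likelihood is

$$\prod_{a=1}^N\{1-\sigma\tau\zeta_aT'(y_a)\},\qquad 0\le\zeta_a\le1.$$

Expand this product. Terms of degree below $J$ cancel between the mixtures. The others are orthogonal in Lebesgue $L_2$, since $\int T'=0$. As $\int(T')^2=16$, the squared $L_2$ distance between the two mixture densities is at most

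$$4\sum_{p\ge J}\binom Np(16\sigma^2J^2)^p.$$

Now $\mathbb E\binom Np\le(nh^d)^p/p!$ and $16nh^d\sigma^2J^2\le1$. The expected squared distance is therefore at most $8/J!$. Summing over cubes, the total variation distance between the mixtures is at most $h^{-d}\sqrt{8/J!}$, which tends to zero.

*Step 3: amplification.* Define

$$D_j=|A_j(Y_{j-1})-A_j(Y'_{j-1})|/\sigma_j,\qquad 1\le j\le\ell.$$

Then $D_1\le2c_0\le1$, and (13) gives $D_{j+1}\le2c_0D_j\le D_j$. Hence $|Y-Y'|\le2\sigma_\ell D_1$.

For a reverse bound, condition on $(Y_{j-1},Y'_{j-1})$. When $U^j\in[1/4,3/4]$, (13) gives $|Y_j-Y_j'|=\sigma_jD_j$. On this event $D_{j+1}=c_0D_j$ if $s>1$. If $s\le1$, then

$$D_{j+1}=2c_0\sin(D_j/2)\,\big|\cos\big((U^j+a)/\sigma_j\big)\big|,$$

where $a$ is fixed by the conditioning. The integral of the squared cosine over $[1/4,3/4]$ is at least $1/4-\sigma_j/2$, and $\sigma_j\to0$. In both cases, $\mathbb ED_{j+1}^2\ge c\,\mathbb ED_j^2$ for large $n$. Similarly, $\mathbb E(Y-Y')^2\ge\sigma_\ell^2\,\mathbb ED_\ell^2/2$.

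The density bounds give $1/24\le\operatorname{Var}(Y)\le1/8$. Thus, for every $\tau$,

$$c_1\sigma_\ell^2\,\mathbb ED_1^2\le\xi_S\le48\,\sigma_\ell^2\,\mathbb ED_1^2, \tag{14}$$

where $c_1>0$ does not depend on $\eta$.

*Step 4: separation.* Suppose that $X$ and $X'$ lie in the plateaus of cubes $i$ and $i'$. If $U^0\in[1/4,3/4]$, then $Y_0-Y_0'=\sigma(\tau_i-\tau_{i'})$. Otherwise, for large $n$, both values lie outside the support of $\beta$, because they are within $2\sigma J$ of $U^0$.

If $\tau_i-\tau_{i'}$ is even, the cosines in $A_1$ agree whenever $U^0\in[1/4,3/4]$. Hence $D_1\le C\sigma J=o(1)$. The probability that $X$ or $X'$ misses the plateaus is at most $2\eta$. For every $\tau$ in the support of prior 0, we obtain

$$\mathbb ED_1^2\le2\eta+o(1).$$

If $\tau_i-\tau_{i'}$ is odd, then $D_1=2c_0|\cos(\pi Y_0/\sigma)|$ for $U^0\in[0.45,0.55]$ and large $n$. Hence $\mathbb E[D_1^2\mid X,X']\ge c_2>0$, with $c_2$ independent of $\eta$.

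Let $p(\tau)$ be the probability that $X$ and $X'$ lie in plateaus of opposite parity. Under prior 1, its mean is at least $(1-2\eta-h)/2$. Changing one $\tau_i$ changes it by at most $2h^d$, so the Efron–Stein inequality bounds its variance by $2h^d$. With prior probability tending to one, $p(\tau)\ge1/4$ and therefore $\mathbb ED_1^2\ge c_2/4$.

Choose $\eta$ small enough that $96\eta<c_1c_2/8$. By (14), the values of $\xi_S$ under the two priors are separated by $c\sigma_\ell^2$, except on an event of vanishing prior probability. By Step 2, the two error probabilities of any test between the mixtures sum to at least $1-o(1)$. Thresholding an estimator gives such a test, so

$$\mathcal R_n\ge c\sigma_\ell^2\ge c'(\rho_k/\log n)^{2s\bar s^{\,\ell-1}}.$$

*Step 5: the parametric term.* Let $x^*$ be the coordinate of a parent in $S$. Take instead $A_0(x)=c_0tx^*$ and $A_j(y)=c_0y$ for $j\ge1$, with $t\in[0,1]$ and $c_0$ small. These laws lie in the class and satisfy $\mathrm{KL}(P_t\|P_{t'})\le C(t-t')^2$.

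The explainability is zero at $t=0$ and, by (13), positive at $t=1$. Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal intervals. Across one of them, $\xi_S$ changes by at least $c/\sqrt n$, while the divergence between the $n$-sample laws stays bounded. Le Cam's two-point bound gives $\mathcal R_n\ge c/\sqrt n$. $\square$
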